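# THE MOST ROBUST MINIBATCH EMBEDDING COLLAPSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimally robust embedding (ORE) of $N$ image-text pairs in $d$ dimensions maximizes the average margin of nearest neighbor retrieval. Training sees only minibatches, so we ask whether maximizing the margin inside random minibatches of size $B$ gives a robust embedding of the dataset. It does not. For $4\le B\le c\,d^{1/3}$ we solve the population problem exactly: the unique optimum aligns the modalities and sends all data to the $2d$ vertices of a cross-polytope. The bound $4$ and the exponent $1/3$ are both sharp. On a finite dataset, every minibatch optimum has full-dataset margin $O(d/N)$, while random points have margin near $1$. We also determine the optimal minibatch margin for all polynomial batch sizes. On large datasets, its distance from $1$ is successively of order $B/d$, $d^{-2/3}$, $\sqrt B/d$ and $d^{-1/2}$, with transitions at $B=d^{1/3}$, $d^{2/3}$ and $d$.

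## 1 INTRODUCTION

Anonymous (2026) measure the robustness of a multi-modal embedding by its average retrieval margin. They prove that for $N\le d+1$ the best embedding is an aligned regular simplex, which also minimizes the CLIP and EMMUA losses. For larger $N$ they use aligned uniform points as a baseline. As a route to realistic dataset sizes they suggest, without analyzing it, a *minibatch ORE* that makes the minibatches as robust as possible.

We ask whether such an embedding is still robust when the query is run against the whole dataset. One might expect so, since any two examples share some minibatch and are penalized there for being close.

However, two given examples rarely meet. If the data are merged into $2d$ groups placed at $\pm e_1,\dots,\pm e_d$, a query loses its margin only when its batch contains another member of its group. This costs about $B/(2d)$. Spreading the data uniformly costs order $\sqrt{\log B/d}$, which is far more for small batches.

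Our main contribution is a proof that, for $4\le B\le c\,d^{1/3}$, merging in this way is exactly and uniquely optimal among all distributions of pairs, aligned or not. The proof is quantitative, so near-optimal embeddings lose their dataset margin too. We then find the optimal value for larger batches, and show that the loss of margin recurs for batch sizes almost as large as $d$.

## 2 RELATED WORKS

Contrastive losses favor aligned uniform embeddings as the batch size tends to infinity (Wang & Isola, 2020). Sreenivasan et al. (2023) compare minibatch and full-batch optima on finite datasets. Koromilas et al. (2024) study a loss with the same uniformity term as EMMUA, and list the minimizer of its finite-batch expectation as unknown. Collapse under hardest-negative mining has been reported as a training failure (Schroff et al., 2015). The collapse here is a property of the global optimum.

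Other work maximizes the *smallest* margin on the full dataset (Jiang et al., 2024; Bangachev et al., 2025; Alcala et al., 2026). The cross-polytope appears there for $N\le2d$. In our problem the number of distinct points is free, and the objective itself selects $2d$.

The closest mathematical precedent is Balla (2023), recalled below. His theorem concerns one set of vectors with a hard bound on every inner product. We need an exact inequality for two sets of vectors, arbitrary masses, and an expected maximum. Our proofs borrow the frame bound (Welch, 1974), positivity of odd moments as in linear programming bounds (Delsarte et al., 1977), and the inverse-degree weights of the Caro–Wei bound. Our constructions are sections of the classical elliptic quadric codes (Calderbank & Kantor, 1986) and dual BCH codes, and we claim no novelty for them. A similar succession of regimes occurs for graph eigenvalues (Räty et al., 2023).

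## 3 THEORY

### 3.1 Preliminaries

An embedding $(\mathcal X,\mathcal Y)$ consists of $N$ pairs $(x_i,y_i)$ of unit vectors in $\mathbb R^d$. Throughout, $n=B-1$ is the number of negatives.

**Definition 3.1.** For a uniformly random $B$-element set $I\subseteq[N]$, the **minibatch margin** is
$$R_B(\mathcal X,\mathcal Y)=\mathbb E_I\,\frac1B\sum_{i\in I}\Big(\langle x_i,y_i\rangle-\max_{j\in I\setminus i}\langle x_i,y_j\rangle\Big).$$
A **minibatch ORE** is a maximizer, and $ORE_B(d,N)$ is the maximum. The **dataset margin** $R=R_N$ is the objective of Anonymous (2026).

For a law $\pi$ on pairs of unit vectors, the **deficit** is
$$\Delta(\pi)=1-\mathbb E\langle x_0,y_0\rangle+\mathbb E\max_{1\le k\le n}\langle x_0,y_k\rangle ,$$
where the pairs $(x_k,y_k)$ are independent with law $\pi$. If $\hat\pi$ is the empirical law of $(\mathcal X,\mathcal Y)$, then
$$1-ORE_B(d,N)\le\Delta(\pi),\qquad \Delta(\hat\pi)\le1-R_B(\mathcal X,\mathcal Y)+2n/N. \tag{1}$$
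For the first inequality, sample the dataset from $\pi$. For the second, $n$ independent indices include the query with probability at most $n/N$, and replacing repeated indices by fresh ones cannot lower a maximum. So minimizing $\Delta$ is the $N\to\infty$ limit of the minibatch problem.

### 3.2 Known Results on Spherical Codes

At most $2d$ unit vectors in $\mathbb R^d$ have pairwise nonpositive inner products (Rankin, 1955). The bound is attained by a cross-polytope, that is, an orthonormal basis together with its negatives. Balla (2023) showed that allowing inner products up to $o(d^{-2/3})$ still permits only $(2+o(1))d$ vectors. On the other hand, concentration of measure shows that aligned uniform points have expected dataset margin $1-O(\sqrt{\log N/d})$.

### 3.3 Small Batches Select the Cross-Polytope

The aligned uniform law on a cross-polytope has deficit
$$\Delta^*=1-\Big(1-\frac1{2d}\Big)^n-\Big(\frac1{2d}\Big)^n .$$
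Below, $c$ and $C$ are positive absolute constants.

**Theorem 3.2.** *Let $4\le B\le c\,d^{1/3}$. Every law satisfies $\Delta(\pi)\ge\Delta^*$. Equality holds if and only if $x=y$ almost surely and $x$ is uniform on a cross-polytope.*

*Proof Sketch.* Split each query's scores at a high quantile. The part above the threshold measures near copies of the query, and the part below measures near antipodes. Per unit mass, these cost about $n-1$ and $1$. The dimension forces the two masses to total at least $1/d$. But the antipodes of a point are copies of each other, so at least half of the mass is of the expensive kind. To make this exact, we bound every error by $O(\sqrt{n^3/d})$ times the slack in these inequalities. The full proof is in Section A.1. □

The range is sharp at both ends. For $B=3$ the regular simplex has deficit $1/(d+1)<\Delta^*$. For $B\ge(2+o(1))d^{1/3}$ an elliptic quadric code does better (Section A.3).

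**Theorem 3.3.** *Let $4\le B\le c\,d^{1/3}$, $N\ge B$ and $\theta\ge0$. Then*
$$R_B(\mathcal X,\mathcal Y)\ge1-(1+\theta)\Delta^*\quad\Longrightarrow\quad R(\mathcal X,\mathcal Y)\le C\,(\theta+d/N).$$
*In particular, every minibatch ORE has dataset margin at most $Cd/N$.*

The proof is in Section A.2. When $N/d\to\infty$ and $\log N=o(d)$, the minibatch optimum therefore has dataset margin at most $o(1)$, against $1-o(1)$ for random points. The same happens to EMMUA at very low temperature. Averaged over minibatches, that loss is
$$\frac\lambda N\sum_i\|x_i-y_i\|^2+\frac{\mathcal U(\mathcal X)+\mathcal U(\mathcal Y)}2,\qquad \mathcal U(\mathcal X)=\mathbb E_I\frac1B\sum_{i\in I}\log\sum_{j\in I\setminus i}e^{-\|x_i-x_j\|^2/\tau}.$$

**Corollary 3.4.** *For $4\le B\le c\,d^{1/3}$ and $\lambda>0$, every global minimizer of this loss has $R\le C(d/N+\tau d\log B/B)$.*

*Proof.* A minimizer has $\mathcal X=\mathcal Y$ and minimizes $\mathcal U$. Also $0\le\mathcal U(\mathcal X)+2R_B(\mathcal X,\mathcal X)/\tau\le\log n$. Comparison with a sample from the cross-polytope gives $R_B\ge1-\Delta^*-\frac\tau2\log n$. Apply Theorem 3.3, using $\Delta^*\ge n/(4d)$. □

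### 3.4 Larger Batches

**Theorem 3.5.** *Fix $\kappa\ge1$. For $N\ge Cd$ and $3\le B\le\min(N,d^\kappa)$,*
$$1-ORE_B(d,N)\asymp\min\Big\{\frac Bd,\ d^{-2/3}\Big\}+\min\Big\{\frac{\sqrt B}d,\ \frac N{d^2},\ d^{-1/2}\Big\},$$
*with constants depending only on $\kappa$.*

For $N\ge d^{3/2}$ this gives four regimes. In the second, more negatives cost nothing in order of magnitude.

| $B$ | up to $d^{1/3}$ | $d^{1/3}$ to $d^{2/3}$ | $d^{2/3}$ to $d$ | $d$ to $d^\kappa$ |
|---|---|---|---|---|
| order of $1-ORE_B$ | $B/d$ | $d^{-2/3}$ | $\sqrt B/d$ | $d^{-1/2}$ |

In the two middle regimes we also obtain leading constants.

**Theorem 3.6.** *Let $d\to\infty$.*

*(a) If $n/d^{1/3}\to\infty$, $N/d\to\infty$ and $\min(n/d^{2/3},N/d^{4/3})\to0$, then $1-ORE_B(d,N)=(1+o(1))\,d^{-2/3}$.*

*(b) If $n\to\infty$, $n=o(d)$ and $N/(d\sqrt n)\to\infty$, then every embedding satisfies*
$$1-R_B\ge(2-o(1))\Big(1+\frac{\max(R,0)}2\Big)^2\,\frac{\sqrt n}d .$$
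*If also $n\ge d^{2/3}$ and both $d$ and $\sqrt n$ are powers of two, then $1-ORE_B(d,N)=(2+o(1))\sqrt n/d$, and every minibatch ORE has $R\le o(1)$.*

The proofs are in Sections A.3 and A.4.

## 4 A NUMERICAL ILLUSTRATION

We ran no training experiments. The first three rows below evaluate our constructions at $d=512$, and are lower bounds on $ORE_B(512,N)$ for every $N\ge B$. The last row uses a Gaussian approximation.

| Aligned embedding | $B=8$ | $B=32$ | $B=256$ |
|---|---|---|---|
| Cross-polytope, 1024 points | **0.993** | 0.970 | 0.779 |
| Quadric code, 4096 points | 0.982 | **0.976** | 0.924 |
| Quadric code, 8192 points | 0.967 | 0.965 | **0.939** |
| Uniform on the sphere | 0.94 | 0.91 | 0.88 |

Each of the first three has dataset margin zero once every point is used twice.

## 5 LIMITATIONS AND EXTENSIONS

We have not computed $c$, so Theorem 3.2 does not certify optimality at $d=512$. We do not know whether the cross-polytope stays optimal up to $(2-o(1))d^{1/3}$, or whether optima lose their dataset margin in the second and fourth regimes. All results concern free embeddings and say nothing about what gradient descent finds. Corollary 3.4 is informative only at temperatures well below those in common use.

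## 6 DISCUSSION

For $N\le d+1$, Anonymous (2026) trace poor margins to a failure to reach the global optimum. With many examples and small batches, reaching the optimum of the minibatch margin is itself harmful. Robustness should therefore be measured against a gallery of the size used at deployment, since an in-batch measurement can rank an embedding with no margin above one with margin close to $1$.

## A THEOREM PROOFS

The indices $i,j,k$ denote independent samples, $\mathbb E_j$ averages over $j$ only, and $\mathbb E[f;\Gamma]=\mathbb E[f\mathbf 1_\Gamma]$. We write $t_\pm=\max(\pm t,0)$ and $\varphi(t)=1-(1-t)^n$. Constants in $O(\cdot)$ and $\lesssim$ are absolute unless indicated. For bounded random vectors $z_i\in\mathbb R^d$ and bounded weights $w_i\ge0$, the frame bound is
$$\mathbb E\,w_iw_j\langle z_i,z_j\rangle^2=\|\mathbb E\,w_iz_iz_i^T\|_F^2\ge(\mathbb E\,w_i\|z_i\|^2)^2/d. \tag{2}$$

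### A.1 Proof of Theorem 3.2

Put
$$p=\frac1{2d},\qquad r=\sqrt{np},\qquad \varepsilon=\frac1{100}.$$
Then $nr\le c^{3/2}$ is as small as we wish, and $r^2/2\le\Delta^*\le r^2$. We may assume $\Delta=\Delta(\pi)\le2\Delta^*$.

#### A.1.1 Setup

Let $s_{ij}=\langle x_i,y_j\rangle$ and $\delta_i=y_i-x_i$, and let $\mu_x,\mu_y$ be the modality means. Define
$$m_i=\langle x_i,\mu_y\rangle,\qquad D_i=\mathbb E_{j_1,\dots,j_n}\max_ks_{ij_k}-m_i\ge0,\qquad Q=\tfrac12\mathbb E\|\delta_i\|^2+\langle\mu_x,\mu_y\rangle .$$
Then $\Delta=Q+\mathbb ED_i$. Since $\mathbb E\|\delta_i\|^2\ge\|\mu_x-\mu_y\|^2\ge-4\langle\mu_x,\mu_y\rangle$,
$$2r^2\ge Q\ge\max\big\{\tfrac12\|\mu_x\|^2+\tfrac12\|\mu_y\|^2,\ \tfrac14\mathbb E\|\delta_i\|^2\big\}. \tag{3}$$
We have $\mathbb E_j(s_{ij}-m_i)^2\le2\mathbb E_{j,k}|s_{ij}-s_{ik}|\le4D_i$. Writing $\langle x_i,x_j\rangle=(s_{ij}-m_i)+m_i-\langle x_i,\delta_j\rangle$ then gives $\|\mathbb Ex_ix_i^T\|_F^2=\mathbb E\langle x_i,x_j\rangle^2\lesssim r^2$. Hence
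$$\mathbb Em_i^2\lesssim rQ. \tag{4}$$

Let $\Gamma_0=\{i:D_i+\|\delta_i\|^2/8\le10r^2\}$. Choose a quantile $b_i$ with $\Pr_j(s_{ij}>b_i)\le\varepsilon/n\le\Pr_j(s_{ij}\ge b_i)$. With $P(t)=\Pr_j(s_{ij}>t)$,
$$D_i=\int_{-1}^1(1-P(t))\big(1-(1-P(t))^{n-1}\big)\,dt .$$
The integrand is at least $nP(t)/2$ for $t\ge b_i$, and at least $\varepsilon(1-P(t))/2$ for $t<b_i$. So on $\Gamma_0$,
$$\mathbb E_j(s_{ij}-b_i)_+\lesssim p,\quad\mathbb E_j(s_{ij}-b_i)_-\lesssim r^2,\quad b_i=m_i+O(r^2),\quad|b_i|+\|\delta_i\|\lesssim r. \tag{5}$$

Define kernels with values in $[0,1]$ by
$$U^\pm_{ij}=\frac{(s_{ij}-b_i)_\pm}{1\mp b_i}\ \ (i\in\Gamma_0),\qquad U^\pm_{ij}=0\ \ (i\notin\Gamma_0),\qquad K^\pm_{ij}=\frac{U^\pm_{ij}+U^\pm_{ji}}2 .$$
Their normalized row statistics are
$$u_i^\pm=\frac{\mathbb E_jU_{ij}^\pm}p,\quad a_i^\pm=\frac{\mathbb E_jK_{ij}^\pm}p,\quad\sigma_i^\pm=\frac{\mathbb E_jK_{ij}^\pm(1-K_{ij}^\pm)}p,\quad v_i=\frac{\mathbb E_j[(K_{ij}^+)^2+(K_{ij}^-)^2]}{2p}.$$
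Thus $a^++a^-=2v+\sigma^++\sigma^-$. Two numbers in $[0,1]$ with mean $K$ lie within $\min(K,1-K)\le2K(1-K)$ of $K$. Together with the concavity of $t(1-t)$, this gives
$$|u_i^\pm-a_i^\pm|\le2\sigma_i^\pm,\qquad\mathbb Eu^\pm=\mathbb Ea^\pm,\qquad\mathbb E\,U^\pm(1-U^\pm)\le p\,\mathbb E\sigma^\pm. \tag{6}$$

For $t\ge0$ let $h(t)=(t-1)^2/(t+1)\asymp\min\{|t-1|,(t-1)^2\}$. Our measure of distance from the cross-polytope is
$$Z=Q/p+n\Pr(\Gamma_0^c)+n\,\mathbb E[h(a^+)+\sigma^+]+\mathbb E[h(v)+\sigma^-].$$

**Proposition A.1.** *If $\Delta\le2\Delta^*$, then $\Delta-\Delta^*\gtrsim pZ$.*

We first record what $Z$ controls. On $\Gamma_0$ we have $u^+\lesssim1$ and $u^-\lesssim n$ by (5). By (6),
$$u^+-1=a^+-1+O(\sigma^+),\qquad u^--1=2(v-1)-(a^+-1)+O(\sigma^++\sigma^-).$$
Put $\omega_i=p(n|u_i^+-1|+|u_i^--1|)$. Since $(u-1)^2=(u+1)h(u)$, we obtain
$$\mathbb E[(u^+-1)^2;\Gamma_0]\lesssim Z/n,\qquad\mathbb E[(u^--1)^2;\Gamma_0]\lesssim nZ,\qquad\mathbb E[\omega^2;\Gamma_0]\lesssim r^2pZ. \tag{7}$$
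For $i\in\Gamma_0$,
$$s_{ij}=U^+_{ij}-U^-_{ij}+b_i(1-U^+_{ij}-U^-_{ij}),\qquad b_i=\frac{m_i+pu_i^--pu_i^+}{1-pu_i^+-pu_i^-}, \tag{8}$$
where the second identity follows by averaging the first over $j$. So $|b_i|\lesssim|m_i|+\omega_i$, and (4) and (7) give
$$\mathbb E[b^2;\Gamma_0]\lesssim rpZ. \tag{9}$$

#### A.1.2 The Cost of Copies and Antipodes

**Lemma A.2.** *There are numbers $\gamma_+=n-1+O(nr^2)$ and $\gamma_-=1+O(r^2)$, with $\gamma_++\gamma_-\le n$, such that*
$$\frac{\Delta-\Delta^*}p\ge\frac Q{2p}+9n\Pr(\Gamma_0^c)+\sum_\pm\gamma_\pm\mathbb E(a^\pm-1)-\varepsilon n\,\mathbb E\sigma^+-\Big(1-\frac\varepsilon4\Big)\mathbb E\sigma^--O(rZ).$$

*Proof.* Fix $i\in\Gamma_0$ and omit it from the notation. Put $T_\pm(t)=\Pr_j(U^\pm>t)$, $P_\pm=pu^\pm=\int_0^1T_\pm$, and $S_\pm=\mathbb E_jU^\pm(1-U^\pm)$. Then
$$D+m=b+(1-b)\int_0^1\varphi(T_+)-(1+b)\int_0^1T_-^n .$$
By Jensen's inequality,
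$$\int_0^1(T_\pm-P_\pm)_+\le\mathbb E_j\int_0^1(\mathbf 1_{U^\pm>t}-U^\pm)_+\,dt=S_\pm .$$
Since $T_+\le\varepsilon/n$, we get $\int(T_+-P_+)^2=\int(T_+-P_+)T_+\le\varepsilon S_+/n$. As $\varphi''\ge-n^2$, it follows that $\int\varphi(T_+)\ge\varphi(P_+)-\varepsilon nS_+/2$.

Next, $T_-\le T_0:=1-\varepsilon/n$, so convexity gives $\int T_-^n\le P_-^n+S_-T_0^n/(T_0-P_-)$. Here $T_0^{n-1}\le1-\varepsilon/2$ and $P_-\lesssim r^2$. Substituting $b$ from (8),
$$D+m\ge\varphi(P_+)-P_-^n+(m+P_--P_+)\,\chi(P_+,P_-)-\varepsilon nS_+-(1-\varepsilon/4)S_-,$$
where $\chi(P,F)=\sum_{k=0}^{n-1}(1-P)^{n-1-k}F^k$.

On $[0,1]\times[0,\frac12]$ we have $\partial_P\chi=O(n)$, $\partial_F\chi=O(1)$ and $(F^n)''=O(1)$. Let $\chi_0=\chi(p,p)=1+O(r^2)$, and set
$$\gamma_+=n(1-p)^{n-1}-\chi_0,\qquad\gamma_-=\chi_0-np^{n-1}.$$
Expanding at $(p,p)$ gives
$$D\ge\Big[\Delta^*+(\chi_0-1)m+p\sum_\pm\gamma_\pm(u^\pm-1)-\varepsilon nS_+-(1-\tfrac\varepsilon4)S_-\Big]-O(\omega^2+|m|\omega).$$
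By (4) and (7), the error term integrates over $\Gamma_0$ to $O(rpZ)$.

For $i\notin\Gamma_0$ we have $u^\pm=S_\pm=0$, so the bracket is at most $r^2$. There $D+\|\delta\|^2/8$ exceeds the bracket by at least $9np$. Now average over $i$, using (6). By (3), $\Delta\ge Q/2+\mathbb E[D+\|\delta\|^2/8]$ and $|\mathbb Em|\le Q\le pZ$, which gives the claim. □

#### A.1.3 Antipodes of a Point Are Copies of Each Other

Put $z_i=(x_i+y_i)/2$, so that $\|z_i\|^2=1-\|\delta_i\|^2/4$. For $i,j\in\Gamma_0$, (8) gives
$$\langle z_i,z_j\rangle=\tfrac12(s_{ij}+s_{ji})+\tfrac14\langle\delta_i,\delta_j\rangle=K_{ij}^+-K_{ij}^-+e_{ij}+\tfrac14\langle\delta_i,\delta_j\rangle, \tag{10}$$
where $|e_{ij}|\le(|b_i|+|b_j|)/2$ and $|e_{ij}|\lesssim r(1-K_{ij}^+-K_{ij}^-)$.

Let $\Gamma=\{i\in\Gamma_0:\sigma_i^-\le24n/\varepsilon\}$. By (6), $a^-\lesssim n$ on $\Gamma$. Define
$$w_i=\frac{\mathbf 1_\Gamma(i)}{\max(a_i^+,1/3)},\qquad\beta_i=\frac1p\,\mathbb E_j\,w_j(K^-_{ij})^2 .$$

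**Lemma A.3.** $\mathbb E[(\beta-1)_+;\Gamma]\lesssim rZ$.

*Proof.* Fix $i\in\Gamma$ with $\beta=\beta_i>1$, and write $\sigma=\sigma_i^-$. Put
$$f_j=w_jK_{ij}^-/p,\qquad\Phi=\mathbb E_jf_j,\qquad\zeta=\mathbb E_jf_j\|\delta_j\|^2,\qquad\xi=\mathbb E_jf_jz_j .$$
Then $\Phi\lesssim n$, $\zeta\lesssim r^2\Phi$, and $\Phi-\beta=\mathbb E_jf_j(1-K^-_{ij})\le3\sigma$.

Suppose $j\in\Gamma$ and $K_{ij}^+K_{ij}^->0$. Then $s_{ij}-b_i$ and $s_{ji}-b_j$ have opposite signs. They differ by $O(r)$ by (5), so $K_{ij}^\pm=O(r)$. Thus $K^+_{ij}K^-_{ij}\lesssim rK^-_{ij}(1-K^-_{ij})$ for all $j\in\Gamma$, and (10) yields
$$-\langle z_i,\xi\rangle\ge\beta-O(r\sigma+\Phi\|\delta_i\|^2+\zeta). \tag{11}$$
By symmetry and $w_ja_j^+\le1$,
$$\mathbb E_{j,k}f_jf_kU^+_{jk}=\mathbb E_{j,k}f_jf_kK^+_{jk}\le p\,\mathbb E_jf_j^2a_j^+\le\beta .$$
Since $s_{jk}\le U^+_{jk}+b_j(1-U^+_{jk})$, the first equality in (10) gives
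$$\|\xi\|^2\le\beta+H+\Phi\zeta/4,\qquad H=\mathbb E_{j,k}f_jf_kb_j(1-U^+_{jk}). \tag{12}$$

We bound $H$ in two ways. First, $b_j=\langle z_j,\mu_y\rangle+O(r^2)$ on $\Gamma$, so
$$H\lesssim r\Phi\|\xi\|+r^2\Phi^2+r\beta .$$
Then (12) gives $\|\xi\|\le(1+O(r))\sqrt\beta+O(r\Phi)$. Inserting this in (11) and dividing by $\sqrt\beta>1$,
$$\sqrt\beta\le1+O(r(1+\Phi+\sigma))=1+O(nr).$$
Hence $\beta=O(1)$, so $\Phi\lesssim1+\sigma$ and $\beta\le1+O(r(1+\sigma))$. If $\sigma\ge1$, this says $\beta-1\lesssim r\sigma$.

Now let $\sigma<1$, so that $\Phi=O(1)$. Since $1+s_{ij}\le2(1-U^-_{ij})$, for $j\in\Gamma$ we have
$$\|z_i+z_j\|^2\le2+s_{ij}+s_{ji}\le4(1-K^-_{ij}).$$
By the triangle inequality through $-z_i$, for $j,k\in\Gamma$,
$$1-U^+_{jk}\lesssim\|x_j-y_k\|^2\lesssim(1-K^-_{ij})+(1-K^-_{ik})+\|\delta_j\|^2+\|\delta_k\|^2 .$$
This gives the second bound, $H\lesssim r(\sigma+\zeta)$. By (11) and (12),
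$$0\le\|z_i+\xi\|^2\le1-\beta+O(r\sigma+\|\delta_i\|^2+\zeta).$$

In both cases $\beta-1\lesssim r\sigma+\|\delta_i\|^2+\zeta$. Finally $\mathbb E\|\delta\|^2\le4pZ$, and the mean of $\zeta$ over $i$ is at most $3\mathbb E[\|\delta_j\|^2a_j^-;\Gamma]\lesssim nQ\le r^2Z$. □

#### A.1.4 The Dimension Constraint

**Lemma A.4.** *If $0\le g_i\le3$ and $g$ vanishes off $\Gamma$, then*
$$2\mathbb Eg-1\le\frac1{2p}\mathbb E\,g_ig_j\big[(K^+_{ij})^2+(K^-_{ij})^2\big]+O(rZ).$$

*Proof.* By (2), (3) and $t^2\ge2t-1$,
$$\mathbb E\,g_ig_j\langle z_i,z_j\rangle^2\ge2p\,(2\mathbb Eg-1-O(pZ)).$$
By (10), $\langle z_i,z_j\rangle^2$ exceeds $(K^+)^2+(K^-)^2$ by at most a constant times
$$(K^++K^-)|e_{ij}|+(K^++K^-)\|\delta_i\|\|\delta_j\|+e_{ij}^2+\|\delta_i\|^2\|\delta_j\|^2 .$$
Integrate over $\Gamma\times\Gamma$ and divide by $p$. The first term gives $O(r\,\mathbb E[\sigma^++\sigma^-])$. The second gives at most $\mathbb E[\|\delta\|^2(a^++a^-);\Gamma]\lesssim nQ+r^2\mathbb E\sigma^+$. The third gives $O(rZ)$ by (9). The fourth gives $O(Q^2/p)=O(r^2Z)$. Each is $O(rZ)$. □

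#### A.1.5 Conclusion

*Proof of Proposition A.1.* Apply Lemma A.4 with $g=w$. Use $w_iw_j\le(w_i^2+w_j^2)/2$ on the $K^+$ term, and Lemma A.3 on the $K^-$ term. This gives
$$2\mathbb Ew-1\le\tfrac12\mathbb E\,w^2(a^+-\sigma^+)+\tfrac12\mathbb Ew+O(rZ).$$
Since $w^2a^+\le w$, it follows that
$$\mathbb E(a^+-1)\ge\mathbb E\big[a^++w+\tfrac12w^2\sigma^+-2\big]-O(rZ).$$
Write $a=a^+$ and $\sigma=\sigma^+\le a$. On $\Gamma$ the bracket is at least

- $1$ if $a<1/3$,
- $h(a)+\sigma/18$ if $1/3\le a\le3$,
- $(a-1)^2/a\ge\max\{h(a),4\sigma/9\}$ if $a>3$.

Off $\Gamma$ it equals $a-2$. As $h(a)\le a+1$, all cases give
$$\mathbb E(a^+-1)\ge\tfrac1{18}\mathbb E[h(a^+)+\sigma^+]-3\Pr(\Gamma^c)-O(rZ). \tag{13}$$

Next take $g=\mathbf 1_\Gamma/\max(v,1/3)$. Lemma A.4 gives $2\mathbb Eg-1\le\mathbb Eg^2v+O(rZ)$, so $\mathbb Eg\le1+O(rZ)$. The quantity $v+g-2$ is at least $h(v)$ on $\Gamma$, and at least $h(v)-3$ elsewhere. Therefore
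$$\mathbb E(v-1)\ge\mathbb Eh(v)-3\Pr(\Gamma^c)-O(rZ). \tag{14}$$

In Lemma A.2, write
$$\sum_\pm\gamma_\pm(a^\pm-1)=(\gamma_+-\gamma_-)(a^+-1)+\gamma_-\big(2(v-1)+\sigma^++\sigma^-\big).$$
Because $n\ge3$, we have $\gamma_+-\gamma_-=n-2+O(nr^2)\ge n/4$. Inserting (13) and (14),
$$\begin{aligned}\frac{\Delta-\Delta^*}p\ge{}&\frac Q{2p}+9n\Pr(\Gamma_0^c)-3n\Pr(\Gamma^c)+\Big(\frac1{72}-\frac1{100}\Big)n\,\mathbb E[h(a^+)+\sigma^+]\\&+\mathbb Eh(v)+\frac\varepsilon4\mathbb E\sigma^--O(nrZ).\end{aligned}$$
By Markov's inequality, $3n\Pr(\Gamma_0\setminus\Gamma)\le\frac\varepsilon8\mathbb E\sigma^-$. So the right side is at least $(c'-O(nr))Z$ for an absolute $c'>0$. Taking $c$ small completes the proof. □

Thus $\Delta\ge\Delta^*$, and equality forces $Z=0$. In that case, almost surely, $x=y$, $m=0$, $\sigma^\pm=0$ and $a^\pm=1$. Then $U^\pm=K^\pm\in\{0,1\}$ and $u^\pm=1$, and (8) gives $b=0$. So $\langle x_i,x_j\rangle\in\{0,\pm1\}$, and almost every $x_i$ is an atom of mass $p$. There are $2d$ such atoms, pairwise orthogonal or antipodal, so they form a cross-polytope. This proves Theorem 3.2. □

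### A.2 Proof of Theorem 3.3

Since $R\le2$, we may assume $\theta+8d/N\le1$. By (1), the empirical law has deficit at most $(1+\theta+8d/N)\Delta^*$. Proposition A.1 then gives $Z/n\lesssim\theta+d/N$.

Suppose $i\in\Gamma_0$ and $u_i^+\ge1/2$. Since $1/N\le p/4$, we have $\frac1N\sum_{j\ne i}U^+_{ij}\ge p/4$. So some $j\ne i$ with $U_{ij}^+>0$ satisfies
$$1-U^+_{ij}\le\frac4p\,\mathbb E_kU^+_{ik}(1-U^+_{ik}).$$
The dataset margin of $i$ is at most $1-s_{ij}\le2(1-U^+_{ij})$. By (6), these indices contribute at most $8\mathbb E\sigma^+\le8Z/n$ to $R$. By (7), the remaining indices have proportion $O(Z/n)$. Hence $R\lesssim\theta+d/N$. By (1), a minibatch ORE satisfies the hypothesis with $\theta=0$. □

### A.3 Constructions for Theorems 3.5 and 3.6

Take $M$ unit vectors with pairwise inner products at most $s\ge0$. The aligned uniform law on them has $1-\Delta\ge(1-s)(1-1/M)^n$. By (1),
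$$1-ORE_B(d,N)\le s+n/M. \tag{15}$$
If $M\ge N$, we can use distinct vectors and omit the term $n/M$.

**Lemma A.5.** *Let $q$ and $D$ be powers of the same prime with $q^2\le D\le q^3$. There are $qD$ unit vectors in $\mathbb R^D$ with pairwise inner products at most $q/D$.*

*Proof.* An elliptic quadric in $PG(3,q)$ has $q^2+1$ points and meets each plane in $1$ or $q+1$ points (see Calderbank & Kantor, 1986). Let $S\subset\mathbb F_q^4$ be the $(q-1)(q^2+1)$ nonzero vectors representing it. A nontrivial additive character of $\mathbb F_q^4$ is a nontrivial character of $\mathbb F_q$ composed with a nonzero linear form. Its sum over $S$ is $qk-(q^2+1)\le q-1$, where $k$ is the size of the corresponding plane section.

By averaging, some additive subgroup $W$ of order $qD$ has $|S\cap W|\ge(qD-1)/(q+1)$. The sum of a character of $W$ over $S\cap W$ is the mean of the sums over $S$ of its $e=q^3/D\le q$ extensions. For a nontrivial character this is at most $q-1$. For the trivial character it gives $|S\cap W|\le(q-1)(q^2+e)/e\le D$.

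Restrict the characters of $W$ to $S\cap W$ and normalize them. They lie in the real inner product space $\{f:f(-u)=\overline{f(u)}\}$, of dimension $|S\cap W|$. Their pairwise inner products are at most $(q^2-1)/(qD-1)\le q/D$. □

For Theorem 3.6(a), take $D=q^3\le d$ with $q=(1-o(1))d^{1/3}$ prime. This code has $1-\Delta\ge(1-q^{-2})(1-q^{-4})^n$. The ratio of this bound to $1-\Delta^*$ increases with $n$ and passes $1$ at $n=(2+o(1))d^{1/3}$, as claimed after Theorem 3.2.

For Theorem 3.6(b), take $q=\sqrt n$ and $D=d$. Then (15) gives $2\sqrt n/d$.

For Theorem 3.5 we may assume $d$ is large, because aligned embeddings have $R_B\ge0$. If $n\le d^{1/3}$, use the cross-polytope. Otherwise let $k=\min(\sqrt n,N/d)$, and let $D\in(d/2,d]$ be a power of two.

- If $k\le\sqrt d/8$, apply Lemma A.5 with $q$ the least power of two that is at least $\max(2k,d^{1/3})$. Then $M\ge kd$, so either $M\ge N$ or $n/M\le k/d$. The deficit is $O(d^{-2/3}+k/d)$.
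- If $k>\sqrt d/8$, let $J=\lceil\kappa\rceil+1$. Use the $D^J$ vectors $D^{-1/2}((-1)^{\operatorname{Tr}f(u)})_{u\in\mathbb F_D}$, where $f=\sum_{j=1}^Jc_ju^{2j-1}$. Weil's bound states that $|\sum_u(-1)^{\operatorname{Tr}f(u)}|\le(\deg f-1)\sqrt D$ when $\deg f$ is odd (Lidl & Niederreiter, 1997, Theorem 5.38). So (15) gives $O_\kappa(d^{-1/2})$.

### A.4 Lower Bounds for Theorems 3.5 and 3.6

We reset the notation of Section A.1, keeping only $Q$ and $\mu_y$.

**Lemma A.6.** *Let $z_i$ be random vectors of norm at most $1$, and let $t\ge0$. Put $G=\langle z_i,z_j\rangle$, $a=\mathbb E(G-t)_+$ and $W=\mathbb EG_-^2$. Then $\mathbb EG_+^k\le t^k+ka$ for $k=1,2,3$, and for any bounded weights $g\ge0$,*
$$W\le\sqrt{2aW}+\sqrt t\,(t+a), \tag{16}$$
$$(\mathbb E\,g_ig_jG_-^2)^2\le\mathbb EG_+\cdot\mathbb E\,g_i^2g_j^2G_+^3. \tag{17}$$

*Proof.* The first claim holds pointwise. Both $\mathbb EG$ and $\mathbb Eg_i^2g_j^2G^3$ are squared norms of tensors. So in each, the negative part is at most the positive part, and Cauchy–Schwarz gives (17).

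For (16), let $a_i=\mathbb E_j(G-t)_+$. Let $f_{ij}$ equal $G_-$, $G_-/2$ or $0$ according as $a_j<a_i$, $a_j=a_i$ or $a_j>a_i$. Put $W_i=\mathbb E_jf_{ij}G_-=-\langle z_i,\mathbb E_jf_{ij}z_j\rangle$. Then
$$W_i^2\le\|\mathbb E_jf_{ij}z_j\|^2\le\mathbb E_jf_{ij}^2a_j+t(\mathbb E_jf_{ij})^2\le a_iW_i+t(\mathbb E_jf_{ij})^2 .$$
Take square roots and average. By symmetry, $\mathbb EW_i=W/2$ and $\mathbb Ef=\mathbb EG_-/2\le(t+a)/2$. Cauchy–Schwarz now gives (16). □

**Reduction to one modality.** Fix an embedding, let $\Delta=1-R_B$, and let $i,j$ be uniform on $[N]$. Put
$$\tilde y_i=y_i-\mu_y,\qquad\delta_i=\tilde y_i-x_i,\qquad z_i=\tfrac12(x_i+\tilde y_i),\qquad V_{ij}=\langle x_i,\tilde y_j\rangle_++\tfrac14\|\delta_i\|^2 .$$
As in (10), $\langle z_i,z_j\rangle\le(V_{ij}+V_{ji})/2$. Also $\mathbb E\|\delta_i\|^2+\|\mu_y\|^2=2Q$. Moreover, $\Delta-Q$ is the expected maximum of $\langle x_i,\tilde y_j\rangle$ over $n$ distinct indices $j\ne i$.

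Let $M_k$ be the maximum of $k$ i.i.d. centered variables. Jensen's inequality gives $\mathbb E(M_k-M_{k-1})\ge\mathbb E(M_{k-1})_-\ge\mathbb E(M_n)_-$ for $2\le k\le n$. Summing yields $\mathbb E(M_n)_+\le\frac n{n-1}\mathbb EM_n$.

Let $\ell_i$ be the expected maximum of $V_{ij}$ over $n$ independent indices $j\ne i$. The mean of $\langle x_i,\tilde y_j\rangle$ over $j\ne i$ is $O(1/N)$, and sampling with replacement cannot raise the expected maximum. Therefore
$$\mathbb E\ell_i\le\frac n{n-1}\Delta+O(1/N),\qquad Q\le\Delta+O(1/N). \tag{18}$$

Given $0<\ell<t$, let $\Gamma=\{i:\ell_i\le\ell\}$ and $\rho=\Pr(\Gamma)$. Put $T_i=\mathbb E_{j\ne i}\min(V_{ij},t)$ and $A_i=\mathbb E_{j\ne i}(V_{ij}-t)_+$. With $P(u)=\Pr_{j\ne i}(V_{ij}>u)$, we have $\ell_i=\int_0^\infty\varphi(P(u))\,du$. Always $\varphi(P)\ge P$ and $\varphi(P)\ge nP(1-\varphi(P))$. For $i\in\Gamma$ and $u\ge t$, monotonicity gives $\varphi(P(u))\le\ell/t$. So on $\Gamma$,
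$$\ell_i\ge T_i+n(1-\ell/t)A_i. \tag{19}$$
On $\Gamma$ also $\|z_i-x_i\|=\|z_i-\tilde y_i\|\le\sqrt\ell$. We apply (2) and Lemma A.6 to the vectors $z_i/(1+\sqrt\ell)$, conditioned on $\Gamma$. Counting the event $i=j$ separately,
$$a\le\frac1\rho\Big(\frac\ell{n(1-\ell/t)}+\frac1N\Big). \tag{20}$$

*Proof of Theorem 3.5.* Take $\ell=2\mathbb E\ell_i+1/N$ and $t=2\ell$. Then $\rho\ge1/2$ and $a\lesssim\ell/n+1/N$. If $\ell\ge1/4$, then (18) gives $\Delta\gtrsim1$ and we are done. Otherwise the rescaled vectors have norm at least $1/3$, and (2) gives $1/d\lesssim W+t^2+a$.

By (16), $W\lesssim a+t^{3/2}$. By (17) with $g=1$, $W\lesssim t^2+\sqrt{ta}+a$. For $N\ge Cd$ we can absorb the terms $O(1/N)$, and obtain
$$\frac1d\lesssim\frac\ell n+\ell^{3/2},\qquad\frac1d\lesssim\ell^2+\frac\ell{\sqrt n}+\sqrt{\frac\ell N}.$$
Thus $\ell\gtrsim\min(n/d,d^{-2/3})$ and $\ell\gtrsim\min(d^{-1/2},\sqrt n/d,N/d^2)$. In particular $\ell\gtrsim1/d$, so for large $C$, (18) gives $\Delta\gtrsim\ell$. Section A.3 gives the matching upper bound. □

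*Proof of Theorem 3.6(a).* Fix $\theta\in(0,1)$, and take $t=\theta d^{-2/3}$ and $\ell=\theta t$. Suppose $\rho$ is bounded away from zero along a subsequence. Then $a=o(1/d)$ by (20), and $W\ge(1-o(1))/d$ by (2). But (16) gives $W\le(\theta^{3/2}+o(1))/d$, a contradiction. Hence $\rho\to0$ and $\mathbb E\ell_i\ge(\theta^2-o(1))d^{-2/3}$. Let $\theta\to1$, and use (18) and Section A.3. □

*Proof of Theorem 3.6(b).* We may assume $\Delta\le8\sqrt n/d$. Choose $L\to\infty$ with $L^4n/d\to0$, and take $\ell=L\sqrt n/d$ and $t=L\ell$. Then $\rho\to1$, $t^2+a=o(1/d)$, and $t^3+1/N=o(1/(d\sqrt n))$. By (18) and (19),
$$T:=\mathbb E[T_i;\Gamma]=O(\sqrt n/d),\qquad A:=\mathbb E[A_i;\Gamma]=O(1/(d\sqrt n)).$$

Let $\gamma_i\in[0,2]$ be the positive part of the dataset margin of $i$, and put $g_i=1+\gamma_i/2$. Since $\ell$ and $\mu_y$ tend to zero, distinct $i,j\in\Gamma$ satisfy $G\le1-\max(\gamma_i,\gamma_j)+o(1)$ uniformly. As $(1+\gamma/2)^2(1-\gamma)\le1$, this gives $g_ig_jG_+\le1+o(1)$.

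Using $G_+^3\le t^3+(G-t)_+(G_+^2+2t)$, and bounding the contribution of $i=j$ by $O(1/N)$, we get
$$\mathbb EG_+\le T+o(\sqrt n/d),\qquad\mathbb E\,g_i^2g_j^2G_+^3\le A+o(1/(d\sqrt n)).$$
By (2) and $\mathbb EG_+^2=o(1/d)$,
$$\mathbb E\,g_ig_jG_-^2\ge(1-o(1))(1+R_+/2)^2/d .$$
So (17) gives $TA\ge(1-o(1))(1+R_+/2)^4/d^2$. By (18), (19) and $T+nA\ge2\sqrt{nTA}$,
$$\Delta\ge(1-o(1))(T+nA)-O(1/N)\ge(2-o(1))(1+R_+/2)^2\sqrt n/d .$$
Under the additional hypotheses, Section A.3 shows that a minibatch ORE has $\Delta\le2\sqrt n/d$. This determines the optimal value and forces $R_+\to0$. □
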